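# Limits of the Phase Transition of the Additive Uniform Noise Channel: A Converse for Bounded Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** For which noise does a convex cost force the optimal input to fill its whole range? Stapmanns et al. showed that uniform noise has this property, and asked whether their phase transition extends to other noises. We prove a converse for compactly supported noise densities with finite one-sided limits. If such a density is symmetric and not uniform, and the input range is at least twice the noise width, then some increasing strictly convex cost with an active budget leaves a gap in the support. If the density is positive between its endpoints, an input range of at least one noise width suffices, and this threshold is sharp. Without symmetry, the same conclusions hold for the noise or for its mirror image. In contrast, a family of unbounded one-sided staircase noises keeps the transition at every noise level. In two or more dimensions, every bounded, lower semicontinuous, compactly supported noise density admits a strictly convex cost with an active budget for which the support is nowhere dense.

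## I. Introduction

Smith proved that a peak amplitude (PA) constraint makes the capacity-achieving input of the Gaussian channel finitely supported [1]. The same is known for certain step densities [2] and for classes of analytic noise densities [3], [4]. For vector Gaussian channels, analyticity gives sparse or nowhere dense supports [5], [6].

Uniform noise behaves differently. Stapmanns, Eilers, Dias, Kühn and Pfister [7] found a phase transition under PA and an increasing cost. Concave costs give a finite support. Strictly convex costs with an active budget give the entire input interval, at every noise level. Zhang [8] later solved the power-constrained problem without PA and obtained an absolutely continuous input.

Does the transition extend to other noise densities, or to vector inputs? Both directions are proposed in [7]. Analyticity arguments do not cover bounded noise, and we know of no earlier converse to the result of [7]. We find that, within the symmetric bounded noises specified below, the convex phase at a single sufficiently low noise level already forces the noise to be uniform. Our proof turns full support at small budgets into a renewal equation. We then adapt an argument of Krasner and Ranulac [9] from the factorization theory of uniform distributions; see also [10].

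## II. Problem statement

We consider the channel $Y=X+N$, where $N$ is independent of $X$ and has density $p_N$. The input distribution $\mu$ lives on $\Omega=[0,1]$, except in Section III-B, where $\Omega\subset\mathbb R^d$ is a convex body. It obeys $\int c\,d\mu\le\bar c$ for a continuous cost $c$ and a budget $\bar c>\min c$.

**Assumption 1 (Noise).** The density $p_N$ has finite one-sided limits everywhere, and the convex hull of its support is $[0,w]$. We use the lower semicontinuous version $p_N(z)=\min\{p_N(z-),p_N(z+)\}$.

Such a density is bounded. As in [7], the inverse width is $r=1/w$. Let $g\in[0,w)$ be the length of the longest open subinterval of $[0,w]$ on which $p_N$ vanishes, with $g=0$ if there is none. The *mirror image* of $p_N$ is $p_N(w-\cdot)$, and $p_N$ is *symmetric* if the two agree.

With $p_Y=p_N*\mu$ and differential entropy $h$, the mutual information and the marginal information density are
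$$I(\mu)=h(p_Y)-h(p_N),\qquad i(x;\mu)=-h(p_N)-\int p_N(y-x)\log p_Y(y)\,dy .$$

**Definition 2.** For continuous $V$, let
$$\nu(V)=\max_\mu\Big[I(\mu)-\int V\,d\mu\Big].$$
We denote the maximizer by $\mu_V$ and its support by $S$. A budget is *active* if $\min c<\bar c<\int c\,d\mu_0$. A *gap* is a nonempty open subinterval of $[0,1]\setminus S$. A cost on $[0,1]$ is *admissible* if it is smooth, strictly increasing and strictly convex.

By Lagrange duality, the capacity-achieving input is $\mu_{\lambda c}$ for some $\lambda\ge0$, with $\lambda>0$ for an active budget. Conversely, $\mu_{\lambda c}$ achieves capacity at the budget $\int c\,d\mu_{\lambda c}$, which is nonincreasing in $\lambda$.

## III. Results

### A. Capacity-achieving input distribution

We first record the optimality conditions, which go back to Smith [1], in a form that allows discontinuous densities.

**Lemma 3 (Optimality conditions).** Let $\Omega\subset\mathbb R^d$ be compact, and let $p_N$ be bounded and $O(|z|^{-d-1})$. Then $\mu_V$ exists and is unique. Moreover, $\mu=\mu_V$ if and only if, for some constant $\nu$,
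$$i(x;\mu)\le V(x)+\nu\quad\text{on }\Omega,\qquad\text{with equality }\mu\text{-a.e.}\tag{1}$$
In that case $\nu=\nu(V)$.

*Proof.* Weak convergence of inputs implies $L^1$ convergence of outputs, so $I$ is weakly continuous by dominated convergence. The map $\mu\mapsto p_Y$ is injective, because $\hat\mu$ is entire and $\hat p_N\ne0$ near the origin. Hence $I$ is strictly concave.

By monotone convergence, the derivative of $I$ in the direction $\delta_x-\mu$ is $i(x;\mu)-I(\mu)$. This gives the inequality in (1) with $\nu=\nu(V)$, and averaging over $\mu$ gives the equality. Sufficiency follows from $I(\mu')\le\int i(x;\mu)\,d\mu'(x)$. ∎

**Lemma 4.** Let $\Omega$ be a convex body, and let $p_N$ be bounded, lower semicontinuous and compactly supported. Suppose that $\min V=0$, and put $C_0=\nu(0)$.

1. The convex hull of $S$ is $\Omega$.
2. We have $0\le\nu(V)\le C_0$ and $\int V\,d\mu_V\le C_0$. Every Borel set $J$ satisfies $\mu_V(J)\le\exp(C_0-\inf_JV)$.
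3. If $Q\subseteq S$ is open, then $p_Y$ is bounded away from zero on compact subsets of $Q+\operatorname{supp}p_N$, and (1) is an equality everywhere on $Q$.

*Proof.* 1) Since $i$ is finite on $\Omega$, we have $S+\operatorname{supp}p_N=\Omega+\operatorname{supp}p_N$. Now compare support functions.

2) A point mass at a minimum of $V$ gives $\nu(V)\ge0$, and the next two bounds follow from $I\le C_0$. If $\mu_V(J)>0$, let $\mu'$ be $\mu_V$ conditioned on $J$. Then $p_Y\ge\mu_V(J)\,p_N*\mu'$, so
$$\inf_JV\le\int i(x;\mu_V)\,d\mu'(x)\le I(\mu')-\log\mu_V(J).$$

3) The function $p_Y$ is positive on $Q+\operatorname{supp}p_N$, and it is lower semicontinuous by Fatou's lemma. Thus it is locally bounded below there, and $i$ is continuous on $Q$. Equality in (1) holds on a dense subset of $Q$, hence on all of it. ∎

In particular, for a strictly convex cost $V$ with $\min V=0$,
$$\int V\,d\mu_0>C_0\quad\Longrightarrow\quad\mu_V\text{ achieves capacity at an active budget.}\tag{2}$$

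**Theorem 5 (Main Theorem).** In Cases I and II, let $p_N$ satisfy Assumption 1 and differ from the uniform density on $[0,w]$. The conclusions of these two cases hold for at least one of $p_N$ and its mirror image, and hence for $p_N$ itself if it is symmetric.

**I.** Let $p_N>0$ on $(0,w)$ and $r\ge1$. There is a $\delta>0$ such that, for every continuous cost with $\max_x|c(x)-x|\le\delta$, the capacity-achieving input has a gap at all budgets sufficiently close to $\min c$. This includes $c(x)=x^\alpha$ for all $\alpha>1$ sufficiently close to $1$.

**II.** Let $w+g<1$, which holds whenever $r\ge2$. Then the capacity-achieving input has a gap for some admissible cost and some active budget.

**III.** The following non-uniform densities, with steps of length $\ell$, keep the phase transition.

- **IIIa.** For any $r<1$, the density on $[0,w]$ with $n$ steps of length $\ell=w/n$ and heights proportional to $(2,1,\dots,1,2)$, where $n\ge\max\{3,1/(1-r)\}$.
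- **IIIb.** For any $\ell>0$ and $0<\theta<1$, the density $p_N(z)=\ell^{-1}(1-\theta)\theta^{\lfloor-z/\ell\rfloor}$ on $z<0$.

For both, every continuous concave cost gives $S\subseteq S_0:=(\ell\mathbb Z\cup(1+\ell\mathbb Z))\cap[0,1]$. Every continuous, strictly increasing, strictly convex cost with an active budget gives $S=[0,1]$.

Case IIIa shows that the condition $r\ge1$ in Case I cannot be relaxed. Combining Case II with the convex case of the main theorem of [7] gives a characterization.

**Corollary 6.** Let $p_N$ be symmetric and satisfy Assumption 1 with $r\ge2$. Then $S=[0,1]$ for all admissible costs and active budgets if and only if the noise is uniform on $[0,w]$.

Cases I and II rest on three lemmas, which are proved in Appendices A–C.

**Lemma 7 (Renewal equation).** Under Assumption 1, put $\psi(s)=p_N(w-s)$. Suppose that one of the following holds.

1. We have $p_N>0$ on $(0,w)$ and $w\le1$, and $\mu_{\lambda_nc_n}$ has full support for some $\lambda_n\to\infty$ and continuous $c_n(x)\to x$ uniformly.
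2. We have $w+g<1$, and all admissible costs with active budgets give full support.

Then there is a nonnegative, locally finite measure $\sigma$ on $[0,w)$ such that
$$\psi*\sigma=1\quad\text{a.e. on }(0,w).\tag{3}$$

**Lemma 8 (Two-sided solutions).** Under Assumption 1, suppose that (3) has such a solution for both $p_N$ and its mirror image. Then $p_N$ is uniform on a union of cells of a partition of $[0,w]$ into equal intervals.

**Lemma 9 (Empty cells).** Under Assumption 1, let $p_N$ be constant on each cell of a partition of $[0,w]$ into equal intervals. If $g>0$ and $w+g<1$, then some admissible cost with an active budget gives a gap.

*Proof of Case I.* If hypothesis 1 of Lemma 7 held for both orientations of the noise, then Lemma 8 and positivity would make $p_N$ uniform on $[0,w]$. So, for one orientation, there is a $\delta\in(0,1/2)$ such that $\mu_{\lambda c}$ has a gap whenever $\max|c(x)-x|\le\delta$ and $\lambda\ge1/\delta$.

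For such a cost, $c(1)>c(0)$, and Lemma 4.1 gives $\int c\,d\mu_{c/\delta}>\min c$. Every budget strictly between these two numbers has a multiplier larger than $1/\delta$. ∎

*Proof of Case II.* Otherwise, hypothesis 2 of Lemma 7 holds for both orientations. By Lemma 8, the noise is uniform on a union of cells. By Lemma 9, no cell is empty. Thus the noise is uniform on $[0,w]$, a contradiction. ∎

*Proof of Case III.* We follow the two strategies used for uniform noise in [7]. Rescale so that $\ell=1$ and $\Omega=[0,A]$.

For concave $V$, let $\mu$ be optimal among inputs on $S_0$. Then $p_Y$ is constant between consecutive points of $\mathbb Z\cup(A+\mathbb Z)$. The integral of $p_N(\cdot-x)$ over each such interval is affine in $x$ between consecutive points of $S_0$. Hence so is $i$, and (1) extends from $S_0$ to $\Omega$.

Now let $V$ be strictly increasing and strictly convex. We have $A\in S$, since otherwise $i(A)=\infty$. We have $0\in S$, since otherwise a shift to the left would lower the cost without changing $I$.

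In Case IIIa it follows that $p_Y$ is locally bounded below on $(0,A+n)$. In Case IIIb it is locally bounded below on $(-\infty,A)$, and $p_Y(y-1)\ge\theta p_Y(y)$. In both cases $i$ is locally Lipschitz on $(0,A)$.

Let $(x_1,x_2)$ be a maximal gap. If one of its ends is an end of $\Omega$, that point is an atom, and $i$ is continuous there too. So $i$ is continuous on $[x_1,x_2]$ and equals $V+\nu$ at both ends. It suffices to show that $i'$ is nonincreasing on the gap, since strict convexity of $V$ then contradicts (1). Write $F$ for the input distribution function, which is constant on the gap.

*Case IIIa.* Put $k=n-1\ge A$. The density $p_Y$ is proportional to
$$q(y)=2F(y)-F(y-1)+F(y-k)-2F(y-k-1).$$
Almost everywhere, $i'(x)$ is a positive multiple of
$$2\log q(x)-\log q(x+1)+\log q(x+k)-2\log q(x+k+1).$$
Since $F(x-k)=0$ and $F(x+k)=1$, we have
$$\begin{aligned}
q(x)&=2F(x)-F(x-1),\\
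q(x+1)&=2F(x+1)-F(x)+F(x+1-k),\\
q(x+k)&=2-F(x+k-1)+F(x)-2F(x-1),\\
q(x+k+1)&=1+F(x+1)-2F(x).
\end{aligned}$$
On the gap, the first and third lines are nonincreasing, and the other two are nondecreasing. Hence $i'$ is nonincreasing.

*Case IIIb.* Put $F_k=F(x-k)$ and $q_j=\sum_{l\ge0}\theta^l(F_{j-l-1}-F_{j-l})$. Then $q_0>0$ and $q_{j+1}\ge\theta q_j$. Almost everywhere, $p_Y(x-j)=(1-\theta)q_j$ and $i'(x)=(1-\theta)\Phi$, where
$$\Phi=-\log q_0+(1-\theta)\sum_{j\ge1}\theta^{j-1}\log q_j .$$
For $k\ne0$ and $j=\max\{k,0\}$,
$$\frac{\partial\Phi}{\partial F_k}=(1-\theta)\theta^{|k|-1}\Big[-\frac1{q_j}+(1-\theta)\sum_{l\ge1}\frac{\theta^{2l-1}}{q_{j+l}}\Big]\le0,$$
because $q_{j+l}\ge\theta^lq_j$. This bound persists along the segment joining the sequences $(F_k)$ of any two points of the gap. As $x$ increases, $F_0$ is fixed and the other $F_k$ are nondecreasing, with only finitely many changing. Hence $i'$ is nonincreasing. ∎

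### B. Vector channels and continuous densities

A second obstruction applies at every noise level. It covers, for example, independent uniform noise components with the input confined to a cube or an $L_1$ ball.

**Theorem 10.** Let $\Omega\subset\mathbb R^d$ be a convex body, and let $p_N$ be bounded, lower semicontinuous and compactly supported. Suppose that $d\ge2$, or that $d=1$ and $p_N$ is continuous on $\mathbb R$ and of bounded variation. Then $\mu_V$ has nowhere dense support for a residual set of $V\in C^2(\Omega)$. In particular, this occurs for some strictly convex, coordinatewise increasing cost with an active budget.

*Proof.* For an open ball $Q\subset\Omega$, let $\mathcal F_Q$ be the set of $V\in C^2(\Omega)$ with $Q\subseteq\operatorname{supp}\mu_V$. We show that $\mathcal F_Q$ is nowhere dense.

Consider a signed input $\pi=\mu+f\,dx$, where $\mu$ is an input, $f\in C_c(Q)$, $\int f=0$ and $p_N*\pi\ge0$. Define $I(\pi)$ by the same entropy formula as before. For $V\in\mathcal F_Q$, Gibbs' inequality gives $I(\pi)\le\int i(x;\mu_V)\,d\pi$. By (1) and Lemma 4.3,
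$$I(\pi)-\int V\,d\pi\le\nu(V).\tag{4}$$
Both sides are continuous in $V$, so (4) holds on the closure of $\mathcal F_Q$.

Center $Q$ at the origin. Fix a nonzero even $\chi\in C_c^\infty(Q)$ with $0\le\chi\le1$, and put $f_\xi(x)=\chi(x)\sin(\xi\cdot x)$ and $q_\xi=p_N*f_\xi$. By Plancherel's theorem,
$$\|q_\xi\|_2^2\le C\,G(\xi),\qquad G=|\hat p_N|^2*|\hat\chi|^2\in L^1(\mathbb R^d).$$

If $d\ge2$, then $|\xi|^{-2}$ is not integrable at infinity. If $d=1$, our hypothesis gives $\|p_N(\cdot+t)-p_N\|_2^2=o(|t|)$. The integral of $|\hat p_N|^2$ over $|\xi|>R$ is then $o(1/R)$, and so is that of $G$. In either case, along some sequence $|\xi|\to\infty$,
$$\|q_\xi\|_2^2=o(|\xi|^{-2}).\tag{5}$$
Also, $\|q_\xi\|_\infty\to0$ by the Riemann–Lebesgue lemma, since the functions $p_N(y-\cdot)\chi$ form a compact subset of $L^1$.

Take $V_0\in\mathcal F_Q$, with output density $p_0$. Set $\beta=6/\int\chi^2$, so that $\beta\int f_\xi^2\to3$, and let $\pi=\mu_{V_0}+\beta f_\xi\,dx$. By Lemma 4.3, $p_0$ is bounded below on $\operatorname{supp}\chi+\operatorname{supp}p_N$. Thus $p_N*\pi\ge0$ for large $|\xi|$. Equality in (1) on $Q$ yields
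$$I(\pi)-\int V_0\,d\pi=\nu(V_0)-D(p_0+\beta q_\xi\,\|\,p_0)\ge\nu(V_0)-\beta^2\int\frac{q_\xi^2}{p_0}.$$

Fix $\delta>0$, and put $\epsilon=\delta|\xi|^{-2}$ and $V_1=V_0-\epsilon f_\xi$. Then $\|V_1-V_0\|_{C^2}=O(\delta)$ and $\nu(V_1)\le\nu(V_0)+\epsilon$. On the other hand, (5) gives
$$I(\pi)-\int V_1\,d\pi\ge\nu(V_0)+(2-o(1))\,\epsilon .$$
So $V_1$ violates (4) and lies outside the closure of $\mathcal F_Q$. Since $\delta$ is arbitrary, $\mathcal F_Q$ is nowhere dense.

Baire's theorem, applied to a countable base of balls, proves the first assertion. For the second, choose $V$ in the residual set close to $\lambda\sum_je^{x_j}$ with $\lambda$ large, subtract its minimum, and apply (2). ∎

### C. Discussion

Among symmetric densities that satisfy Assumption 1 and are positive on $(0,w)$, the reach of the transition in [7] is now determined. Non-uniform examples exist at every $r<1$, and none exist at any $r\ge1$. In the second regime the failure already occurs within the family $x^\alpha$ used in [7].

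The generalized Gaussian densities proposed in [7] lose full support for a simpler reason. For them, convexity of relative entropy gives
$$0\le i(x;\mu)\le\sup_{|t|\le1}D\big(p_N(\cdot-t)\,\|\,p_N\big)<\infty.$$
By (1), a sufficiently steep $V$ then excludes part of the interval. For bounded noise this supremum is infinite and both ends of the interval are always used, so a failure must appear as an interior gap.

Some questions remain open. Assumption 1 excludes densities with poles, such as the arcsine density. We do not know whether the condition $w+g<1$ is optimal when $g>0$. Finally, Case IIIb shows that asymmetric noise can keep the transition at all noise levels, but we have not classified such noises.

## Appendix A: Proof of Lemma 7

### A. Prerequisites

Replace $N$ by $N-w$, so that $p_Y(y)=\int\psi(x-y)\,d\mu(x)$. Shift the input interval to $[-a,1-a]$, and let $T=\{\psi>0\}$, an open set. We choose the parameters as follows.

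- Under hypothesis 1, let $a=0$, $B=1$ and $V_n=\lambda_n(c_n-\min c_n)$.
- Under hypothesis 2, fix $a\in(g,1-w)$ and any $B\in(0,w)$. Let $\lambda_n=n$, and choose an admissible $V_n$ with minimum $0$ within uniform distance $1$ of $nx^++n^2(x-B)^+$. By Lemma 4.1 and (2), its budget is active for large $n$.

In both cases $\mu_n=\mu_{V_n}$ has full support for large $n$. Let $p_n$ be its output density, and define
$$\rho_n(y)=\frac1{\lambda_n}\log\frac{\|\psi\|_\infty}{p_n(y)},\qquad m_n(y)=-\frac1{\lambda_n}\log\mu_n([y,\infty)).$$
Then $\rho_n\ge m_n\ge0$. By Lemma 4, $\psi*\rho_n\to x^+$ uniformly on $(-a,B)$.

Every $y\in(-a-w,B)$ lies in $x-T$ for some $x\in(-a,B)$. By lower semicontinuity of $\psi$, the $\rho_n$ are therefore locally bounded in $L^1$ on $(-a-w,B)$. Pass to a subsequence along which $\rho_n\,dy$ converges vaguely there to a measure $\rho$. By Helly's theorem, we may also assume that $m_n$ converges pointwise to a nondecreasing $m:\mathbb R\to[0,\infty]$. These limits have three properties.

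**(P1)** *We have $\psi*\rho=x^+$ a.e. on $(-a,B)$, and $\rho=0$ on the negative axis.*

The identity follows by testing against $C_c((-a,B))$. Every $y\in(-a-w,0)$ lies in $x-T$ for some $x\in[-a,0]$. The $\rho$-mass of a fixed neighborhood of $y$ is thus at most a constant times $(x')^+$ for a.e. $x'\in(-a,B)$ near $x$. Hence that mass is zero.

**(P2)** *We have $\rho\ge m\,dy$ and $m(y)\ge y$. Moreover, $m$ is finite for $y<B$ and infinite for $y>B$.*

The first inequality is Fatou's lemma, and it implies finiteness. The remaining claims follow from Lemma 4.2.

**(P3)** *If $y<B$, $[y',y'']\subset y+T$ and $m(y')<m(y'')$, then $\rho$ has density at most $m(y')$ near $y$.*

Indeed, on a neighborhood of $y$ and for some constant $\kappa>0$,
$$p_n\ge\kappa\,\mu_n([y',y''))=\kappa(1-o(1))\,\mu_n([y',\infty)).$$

It remains to show that $\rho$ has a nondecreasing density. Its distributional derivative is then the required $\sigma$, by (P1).

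### B. Hypothesis 1

Here $T=(0,w)$. Suppose that $m$ is not constant on $(y,y+w)$, say $m(y_1)<m(y'')$ with $y<y_1<y''<y+w$. For $z$ near $y$, (P3) applies with every $y'\in(z,y_1]$. Together with (P2), this gives $\rho=m\,dy$ near $y$.

Call $y_0\in[0,1)$ *exceptional* if $m$ equals a constant $u$ on $(y_0,y_0+w)$. Put $x_0=\sup\{y:m(y)=u\}$. By (P2), $x_0\le1$ and $u\ge x_0$. If $x_0>y_0+w$, then for a.e. $x\in(y_0+w,x_0)$,
$$x=(\psi*\rho)(x)\ge u\ge x_0,$$
which is impossible. Hence $x_0=y_0+w$, and exceptional points are at least $w$ apart. So $\rho$ equals $m\,dy$ plus possible atoms at these points.

Evaluating (P1) at $x_0-\epsilon$ gives, for a.e. small $\epsilon>0$,
$$x_0-\epsilon\ge u\int_0^{w-\epsilon}\psi+\rho(\{y_0\})\,\psi(w-\epsilon).$$
Since $u\ge x_0$, it follows that
$$\epsilon+\rho(\{y_0\})\,\psi(w-\epsilon)\le u\int_{w-\epsilon}^w\psi .$$
Letting $\epsilon\to0$ shows first that $\psi(w-)>0$, and then that $\rho(\{y_0\})=0$. Thus $\rho=m\,dy$ below $B=1\ge w$.

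### C. Hypothesis 2

We use Titchmarsh's theorem [11]: if $f_1,f_2$ are locally integrable on $[0,B)$, $f_1*f_2=0$ a.e. there, and $0\in\operatorname{supp}f_1$, then $f_2=0$ a.e. Applied to distribution functions, it shows that (P1) determines $\rho$ uniquely. The limits for different $B$ are therefore restrictions of one measure $\rho$ on $(-\infty,w)$, although $m$ may depend on $B$.

Fix $s\in T$ and $B\in(0,w)$. Choose $y'<B<y''$ with $[y',y'']\subset B-s+T$. By (P2) and (P3),
$$\rho\le m(y')\,dy\ \text{ near }B-s,\qquad\rho\ge m(y')\,dy\ \text{ on }(y',B),\tag{6}$$
where $m(y')<\infty$.

Since $T$ contains arbitrarily small numbers, every point of $[0,w)$ has the form $B-s$. Thus $\rho$ has a locally bounded density $\Sigma$. At Lebesgue points, (6) gives $\Sigma(B-s)\le\Sigma(B)$. Dividing the difference by $s$ and letting $s\to0$ in $T$ shows that $\Sigma'\ge0$ as a distribution. ∎

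## Appendix B: Proof of Lemma 8

Krasner and Ranulac [9] showed that, in a factorization of $1+z+\dots+z^n$ into monic polynomials with nonnegative coefficients, all coefficients are $0$ or $1$. The endpoint comparison and induction below adapt their idea to two truncated convolution equations.

In this appendix, let $\psi$ and $\tilde\psi$ be the right-continuous versions of the two orientations of the density. Thus $\tilde\psi(s)=\psi((w-s)-)$. Let $\sigma$ and $\tilde\sigma$ be the corresponding solutions of (3). By dominated convergence,
$$\int_{[0,x]}\psi(x-s)\,d\sigma(s)=1\quad\text{for every }x\in[0,w),\tag{7}$$
and the same holds with tildes.

*Step A (The endpoints).* At $x=0$ we obtain $\psi(0)\,\sigma(\{0\})=1$. Letting $x\uparrow w$ and using Fatou's lemma gives
$$\frac{\tilde\psi(0)}{\psi(0)}+\int_{(0,w)}\tilde\psi\,d\sigma\le1 .$$
The same inequality holds with the roles exchanged. Hence $\psi(0)=\tilde\psi(0)>0$ and
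$$\int_{(0,w)}\tilde\psi\,d\sigma=\int_{(0,w)}\psi\,d\tilde\sigma=0.\tag{8}$$
Rescale the functions and measures so that $\psi(0)=\tilde\psi(0)=\sigma(\{0\})=\tilde\sigma(\{0\})=1$.

*Step B (The first cell).* Let $\ell,\tilde\ell\in(0,w]$ be the first zeros of $\psi,\tilde\psi$ on the positive axis. By (8), $\sigma$ vanishes on $(0,\tilde\ell)$. By (7), $\psi=1$ on $[0,\tilde\ell)$, so $\ell\ge\tilde\ell$. Symmetry gives $\ell=\tilde\ell$, and we take this length as the unit.

If $w=1$, the noise is uniform. Otherwise $\psi(1)=\tilde\psi(1)=0$, and (7) gives $\sigma(\{1\})=1$. Reading the information about $\tilde\psi$ backwards, we also have
$$\psi=1\text{ on }[w-1,w),\qquad\psi((w-1)-)=0.\tag{9}$$

*Step C (Induction over cells).* Let $1\le k<w$ be an integer. Suppose that on $[0,k)$ we have $\psi(x)=\tilde\psi(x)=f_{\lfloor x\rfloor}$ and $\sigma=\tilde\sigma=\sum_j\sigma_j\delta_j$, with all $f_j,\sigma_j\in\{0,1\}$. On $J=[k,k+1)\cap[0,w)$, equation (7) becomes
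$$\psi(x)+\sigma([k,x])=\tilde\psi(x)+\tilde\sigma([k,x])=1-\sum_{j=1}^{k-1}\sigma_jf_{k-j}.\tag{10}$$
The right side is $0$ or $1$. If neither measure charges $J$, the hypothesis extends to $J$.

Otherwise the right side is $1$. Let $s_0$ be the leftmost point of the support of $(\sigma+\tilde\sigma)|_J$. We may assume that $\sigma$ charges $[s_0,s_0+\epsilon)$ for every $\epsilon>0$. By (8) and right-continuity, $\tilde\psi(s_0)=0$, so (10) gives $\tilde\sigma(\{s_0\})=1$. Then (8) gives $\psi(s_0)=0$, and (10) gives $\sigma(\{s_0\})=1$. Thus both measures equal $\delta_{s_0}$ on $J$, and both functions equal the indicator of $[k,s_0)$ there.

By (9), $s_0<w-1$, so $k+1<w$. If $s_0>k$, the distinct atoms at $1$ and $s_0$ would each contribute $1$ to (7) at $x=k+1$. Hence $s_0=k$, which completes the induction.

Finally, $\psi$ jumps at $w-1$ by (9), so $w$ is an integer. ∎

## Appendix C: Proof of Lemma 9

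We sample the output on two shifted lattices and compare the resulting discrete channels. Related lattice reductions appear in [2], [8].

Rescale the cells to unit length. Then $w$ and $g$ are integers, and the input interval has length greater than $w+g$. Write $p_N=\sum_{j=0}^{w-1}f_j\mathbf 1_{(j,j+1)}$ a.e., where $f_0,f_{w-1}>0$. Shift the input interval to $[-g+\frac12,B]$, so that $B>w$.

Fix $M>1/f_{w-1}$. Let $W$ be continuous, zero for $x\le0$, and of slope $M^k$ on $(k,k+1)$ for $k\ge0$. Then
$$W(k+1)=1+MW(k)>W(k)/f_{w-1}\qquad(k\ge0).\tag{11}$$
Construct $V_n$ by mollifying $nW$ at a radius below $1/8$, adding $e^x$, and subtracting the minimum. This cost is admissible, and by (2) its budget is active for large $n$. Suppose that all these $\mu_n=\mu_{V_n}$ have full support.

*Step A (Discrete equations).* For $t\in(\frac18,\frac38)\cup(\frac58,\frac78)$, define
$$P(k)=\mu_n((t+k-1,t+k]),\qquad R=f*P,\qquad H(k)=-\sum_{j:f_j>0}f_j\log R(k+j).$$
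For a.e. $t$, we have $p_Y(t+l)=R(l)$. Differentiating the equality in (1) then gives
$$H(k+1)-H(k)=V_n'(t+k)=n\,[W(k+1)-W(k)]+O(1)$$
whenever $t+k$ is an interior input point.

The set $K=\{k:P(k)>0\}$ is an integer interval containing $0,\dots,w$. It begins at $-g+1$ if $t<\frac12$, and at $-g$ if $t>\frac12$. We have $H\ge0$, and $\sum_kP(k)H(k)$ is the entropy of $R$, which is bounded. Hence $H(k)=nW(k)+O(1)$ on $K$.

For each $n$, choose one such $t$ in each of the two ranges. We use primes for the larger one. Pass to a subsequence along which $K$ is fixed and
$$u_k=\lim_n\Big[-\tfrac1n\log P(k)\Big]\in[0,\infty]$$
exists, and likewise for $K'$ and $u'_k$. With $U_l=\min\{u_k:k\in K,\ f_{l-k}>0\}$, we obtain
$$\sum_{j:f_j>0}f_jU_{k+j}=W(k)\qquad(k\in K),\tag{12}$$
and the same with primes. In particular, $u_k\ge W(k)$.

*Step B (Comparison of tails).* Let $1\le k\le w$. By (11) and (12), $U_{k+w-1}<W(k+1)\le u_{k'}$ for all $k'>k$. Only inputs $k'\ge k$ reach the output $k+w-1$. Therefore
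$$U_{k+w-1}=u_k=\min_{k'\ge k}u_{k'} .$$
The last expression is the decay exponent of $\mu_n((t+k-1,\infty))$. This tail decreases with $t$, so $u_k\le u'_k$.

At $k=w$, equation (12) reads $\sum_jf_ju_{j+1}=W(w)=\sum_jf_ju'_{j+1}$. Since $f_0>0$, we conclude that $u_1=u'_1$.

*Step C (The empty cells).* Every output $l\in\{1,\dots,w-1\}$ is reached by some input in $\{-g,\dots,0\}\subseteq K'$. Since $W$ vanishes there, (12) gives $U'_l=0$. At $k=1$ we get $f_{w-1}u'_1=1$.

Now let $l$ be the first index of a run of $g$ zeros of $f$. No input in $\{-g+1,\dots,0\}$ reaches $l$, so $U_l\ge W(1)=1$. Since $f_{l-1}>0$, equation (12) at $k=1$ gives $f_{w-1}u_1\le1-f_{l-1}<1$. This contradicts Step B. ∎
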